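# What Does HiPPO Prophesy? Stability and Forecast Horizon of State-Space Models Run on Their Own Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

HiPPO-Prophecy is a training-free State Space Model (SSM) that predicts the next value of a signal from its context. We determine what it generates when its predictions are fed back as inputs, and how far ahead such a rollout can be correct. With $N$ states, the published weights obey a reversed step-size condition: rollouts explode below a critical step and collapse to a straight line above it. The critical step is exactly $N^{-1/2}$ for FouT and asymptotic to $2^{1/4}N^{-3/2}$ for LegT. An explicit change of the readout removes both failures. For the corrected LegT model we find the exact exponential rate of the forecast error on every nonzero recurrent signal that is bounded and analytic in a strip. The horizon is set jointly by the signal's complex singularities and by the context length, which must grow like $N^{2/3}$, with a constant given by the first zero of the Airy function. A suitable state size gives error $\exp(-cT^{3/2})$ from a context of length $T$.

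## 1 Introduction

In autoregressive in-context learning (ICL), a model with frozen weights continues a sequence it has never seen. Arangath Joseph et al. [1] gave an explicit mechanism for this in SSMs. They read an estimate of the input's derivative from a HiPPO memory [2, 3, 4] and integrate it over one step. Sequence models, however, are usually run on their own outputs, and the predictor then becomes a dynamical system itself. Which system is it, and for how long does it follow the one that produced the context? In [1], multi-step prediction is reported to be unstable and is left unexplained. Other SSM forecasters learn a readout or a feedback matrix [5, 6, 7]. We know of no analysis of the rollouts of the training-free construction.

The closest mathematical results come from approximation theory. Demanet and Townsend [8] show that offline least-squares polynomials extrapolate an analytic function inside its Bernstein ellipse. A LegT state is not a least-squares fit. It comes from a recursive filter that retains a trace of its initial state, and extrapolation amplifies this trace exponentially. The relation of that filter to Padé approximation of the exponential is known [4], as is its description as a damped polynomial generator [9]. Airy asymptotics for the zeros of Padé and generalized Bessel polynomials are also known [10, 11], and we give a direct proof of the case we need. This paper makes three contributions.

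- An exact stability threshold for the rollouts of [1], for both LegT and FouT. Instability occurs at *small* steps. (§3, Theorem 2)
- A corrected readout, with the same state update, whose rollouts have all their eigenvalues on the unit circle. (§3, Proposition 3)
- The exact error exponent and forecast horizon of the corrected LegT model, signal by signal, as a function of context length. (§3, Theorem 4)

## 2 SSMs and HiPPO Prediction

We measure time in units of the memory window. Let $p_0,\dots,p_{N-1}$ be orthonormal on $[-1,0]$. For LegT, $p_n(v)=\sqrt{2n+1}\,P_n(1+2v)$ with $P_n$ the Legendre polynomials, and $N\ge2$. For FouT, $N=2M+1\ge3$ and the basis consists of $1$, $\sqrt2\cos 2\pi nv$ and $\sqrt2\sin 2\pi nv$ for $1\le n\le M$.

Put $p=(p_n(0))_n$, and let $J_{nk}=\int_{-1}^0p_np_k'$ be the differentiation matrix. In these coordinates the HiPPO memory is
$$\dot x=Ax+Bu,\qquad A=J-Bp^\top,\qquad B=p\ \text{(LegT)},\quad B=2p\ \text{(FouT)}.\tag{1}$$
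The construction of [1] estimates $\dot u$ by $Cx+Du$, where $C=p^\top A$ and $D=p^\top B$. Thus $D=N^2$ for LegT and $D=2N$ for FouT. For a step $h$ with $hD\neq2$, its discrete form is
$$x_{k+1}=\bar Ax_k+\bar Bu_k,\qquad \hat u_{k+1}=\frac{(1+hD/2)\,u_k+hCx_{k+1}}{1-hD/2}.\tag{2}$$
Here $\bar A=(I-\frac h2A)^{-1}(I+\frac h2A)$, $\bar B=h(I-\frac h2A)^{-1}B$ and $x_0=0$. A *rollout* reads $u_0,\dots,u_k$ and then uses each prediction as the next input, producing values $\hat u_{k+m|k}$.

We will use the rank-one update identities
$$F(s):=1+p^\top(s-J)^{-1}B=\frac{\det(s-A)}{\det(s-J)},\qquad E(s):=\frac1{F(s)}=1-p^\top(s-A)^{-1}B.\tag{3}$$

## 3 Rolling Out Dynamical Systems with SSMs

We proceed in three steps: **(1)** we identify the rollouts of the continuous and discrete models, **(2)** we correct the readout, and **(3)** we determine how far the corrected model can forecast.

**(1)** The continuous model has no exponential instability.

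**Proposition 1 (Continuous Rollout).** *Close the loop in (1) by setting $\dot u=Cx+Du$. For LegT, $u$ is then a polynomial of degree at most $N$. For FouT, it is a 1-periodic trigonometric polynomial plus a linear function.*

*Proof.* Put $e=u-p^\top x$. Since $Cx+Du=p^\top\dot x$, the closed loop is
$$\dot e=0,\qquad \dot x=Jx+Be.\tag{4}$$
For LegT, $J^N=0$. For FouT, $J$ has the simple eigenvalues $2\pi in$, $|n|\le M$. ∎

The discrete model behaves differently, and refining the step does not stabilize it.

**Theorem 2 (Stability Threshold).** *For each basis and each $N$ there is $h_N^*>0$ such that the rollouts of (2) satisfy the following.*

1. *If $h<h_N^*$ and $k\ge N$, then $\limsup_m|\hat u_{k+m|k}|^{1/m}>1$ for every context outside a proper subspace of $\mathbb R^{k+1}$.*
2. *If $h>h_N^*$, every rollout approaches an affine function of $m$ exponentially fast.*

*For FouT, $h_N^*=N^{-1/2}$. For LegT, $h_N^*\sim2^{1/4}N^{-3/2}$ as $N\to\infty$.*

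The proof is in Appendix B.

**(2)** Both failures disappear if the readout conserves a discrete version of $e$. We keep the state update and predict
$$\hat u_{k+1}=u_k+F(2/h)\;p^\top\big(I-\tfrac h2A\big)^{-1}(x_{k+1}-x_k).\tag{5}$$
Like (2), this is a fixed linear function of $(x_k,u_k)$. Write $\bar x_k=(x_k+x_{k+1})/2$ and $e_k=u_k-p^\top\bar x_k$.

**Proposition 3 (Corrected Readout).** *Along a rollout of (5), $e_k$ is constant and $(\bar x_k,e_k)$ follows the bilinear discretization of (4). For every $h>0$, all eigenvalues of the rollout have modulus one. For LegT, $\hat u_{k+m|k}$ is a polynomial in $m$ of degree at most $N$.*

*Proof.* We have $\bar x_k=(I-\frac h2A)^{-1}(x_k+\frac h2Bu_k)$, so (3) gives
$$e_k=E(2/h)\,u_k-p^\top\big(I-\tfrac h2A\big)^{-1}x_k .$$
Hence (5) is equivalent to $e_{k+1}=e_k$. The state update reads $x_{k+1}-x_k=h(J\bar x_k+Be_k)$. Averaging two consecutive updates gives
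$$\bar x_{k+1}-\bar x_k=\tfrac h2J(\bar x_k+\bar x_{k+1})+hBe_k.$$
The change of variables $(x_k,u_k)\mapsto(\bar x_k,e_k)$ is invertible. The bilinear map sends imaginary eigenvalues to the unit circle and nilpotent matrices to unipotent ones. ∎

**(3)** Let $u:\mathbb R\to\mathbb R$ extend to a bounded holomorphic function on some strip $|\operatorname{Im}t|<b$. Let $a\in(0,\infty]$ be the supremum of such $b$. Call $u$ *recurrent* if $u(\cdot+t_j)\to u$ pointwise for some $t_j\to+\infty$.

These assumptions cover a broad class of dynamical systems. Each coordinate of a trajectory of an analytic ODE in a compact invariant set has $a>0$. By Poincaré recurrence, almost every such trajectory is recurrent under any invariant probability measure, including in chaotic systems.

We give the samples $u_k=u(kh)$, $k\ge0$, to the LegT model with readout (5). Its error at horizon $\tau>0$, after a context of length at least $T$, is
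$$\mathrm{Err}_N(T,\tau)=\sup_{kh\ge T}\big|u_{k+m}-\hat u_{k+m|k}\big|,\qquad m=\lceil\tau/h\rceil .$$
Let $-\alpha_1=-2.3381\ldots$ be the first zero of the Airy function $\mathrm{Ai}$, and set
$$c_*=\sqrt3\,2^{-1/3}\alpha_1=3.214\ldots,\qquad g(\tau)=\operatorname{arcosh}(1+2\tau).$$

**Theorem 4 (Forecast Error).** *Let $u\not\equiv0$ and $a>0$. Suppose $h=h_N$ satisfies $Nh\to0$, and $T_N/N^{2/3}\to\kappa\in[0,\infty]$. Then*
$$\limsup_{N\to\infty}\frac1N\log\mathrm{Err}_N(T_N,\tau)\ \le\ g(\tau)-\min\{c_*\kappa,\ \operatorname{arsinh}2a\}.$$
*Equality holds if $u$ is recurrent. If $c_*\kappa<\operatorname{arsinh}2a$, equality holds without recurrence and the limit exists.*

The proof is in Appendices C and D. The term $g(\tau)$ is the amplification caused by extrapolation. It acts on the remnant of the initial state, of size about $e^{-c_*\kappa N}$, and on the unresolved part of the signal, of size about $e^{-N\operatorname{arsinh}2a}$. Setting the exponent to zero gives the horizon.

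**Corollary 5 (Forecast Horizon).** *In the setting of Theorem 4, put*
$$\tau_*=\min\Big\{\sinh^2\frac{c_*\kappa}{2},\ \sqrt{a^2+\tfrac14}-\tfrac12\Big\}.$$
*The error tends to zero geometrically in $N$ for $\tau<\tau_*$. For recurrent $u$ and $\tau>\tau_*$, it is unbounded. If $T_N=o(N^{2/3})$, it tends to infinity for every $\tau>0$, even when $u$ is a nonzero constant.*

The second entry of the minimum is the reach of the largest ellipse in the strip with foci at the ends of the window. The recurrent model therefore attains the Bernstein-ellipse horizon of offline extrapolation, but only after reading on the order of $N^{2/3}$ windows.

**Corollary 6 (Learning Curve).** *Suppose $g=g(\tau)<\operatorname{arsinh}2a$, and put $y=\min\{3g,\operatorname{arsinh}2a\}$. With $N=\lfloor(c_*T/y)^{3/2}\rfloor$ and $Nh\to0$,*
$$\mathrm{Err}_N(T,\tau)\le\exp\!\big(-(y-g-o(1))\,(c_*T/y)^{3/2}\big)\qquad(T\to\infty).$$
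*For recurrent $u$, no other constant in $N\propto T^{3/2}$ gives a better exponent.*

*Proof.* Apply Theorem 4 with $y=c_*\kappa$, and maximize $(\min\{y,\operatorname{arsinh}2a\}-g)\,y^{-3/2}$ over $y>0$. ∎

## 4 Examples

The following values come from our formulas, not from simulations.

**Size of the Instability.** Take LegT with $N=65$ and $h=10^{-4}$. The equation $\Psi(s)=4/h^2$ of Appendix B has a root in $(0,2/h)$. Keeping only the term $l=5$ of (12) shows that this root exceeds $N^2/7.6$. The rollout of (2) therefore has a mode that grows by more than 5% per step.

**Ordinary Differential Equation.** The test equation $\dot u=7(1-u^2)\sin t$ of [1] has the periodic solution $u=-\tanh(7\cos t)$, for which $a=\operatorname{arsinh}(\pi/14)$. With a window of length one, its horizon grows with the context until $\kappa\approx0.134$. It then stays at $\tau_*\approx0.047$.

**Learning from Context.** Bounded band-limited signals have $a=\infty$, so only the context limits their horizon. The threshold for forecasting one window ahead is $T\approx0.548\,N^{2/3}$. The choice $N\approx0.47\,T^{3/2}$ gives error at most $\exp(-1.67\,T^{3/2})$ for large $T$.

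## 5 Conclusions

The multi-step instability of HiPPO-Prophecy comes from the discretization of its readout, and it occurs below a sharp critical step. After the readout is corrected, LegT continues analytic signals with geometric accuracy up to an explicit horizon. Larger states need longer contexts, and at a fixed context length, increasing the state size eventually destroys the forecast.

Theorem 4 assumes exact samples. Appendix D shows that sample errors of size $\delta$ change the forecast by at most $\delta e^{Ng(\tau)+o(N)}$, so the guarantee with noisy data is useful only for moderate $N$. We have not treated LegS, or the forecast error when $Nh$ does not tend to zero.

## Appendix A. Parametrizations for LegT and FouT

Throughout the appendices, $K$ denotes positive constants independent of $N$ and $h$.

Integration by parts gives $J+J^\top=pp^\top-\tilde p\tilde p^\top$, where $\tilde p=(p_n(-1))_n$. Hence $A+A^\top\preceq0$ for both bases. In particular, $\|\bar A\|\le1$ and $\|\bar B\|\le h\|B\|$.

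### A.1 HiPPO-FouT

With $\omega_n=2\pi n$, formula (3) gives
$$F(s)=1+\frac2s+\sum_{n=1}^M\frac{4s}{s^2+\omega_n^2}.\tag{6}$$
Our proofs use only that the $\omega_n$ are distinct and positive.

### A.2 HiPPO-LegT

The identity $(2n+1)P_n=P'_{n+1}-P'_{n-1}$ gives $\sum_{n<N}p_n(0)p_n(v)=L'(v)$, where
$$L(v)=\tfrac12(P_N+P_{N-1})(1+2v)=\sum_{l=0}^Nq_l\frac{v^l}{l!},\qquad q_l=\frac1{l!}\prod_{i=0}^{l-1}(N^2-i^2).$$
Thus $p^\top J^{l-1}p=L^{(l)}(0)=q_l$ for $l\ge1$, and $F(s)=\sum_{l=0}^Nq_ls^{-l}$.

Put $\Phi(\omega)=F(i\omega)$ and $G=|\Phi|^2$. The first formula below is a limiting case of the classical product formula for ${}_2F_0$.

**Lemma 7.** *We have $G(\omega)=\sum_{j=0}^Nc_j\omega^{-2j}$, with $c_0=1$ and $c_j=\frac12\binom{2j}{j}\prod_{i=0}^{j-1}(N^2-i^2)$ for $j\ge1$. Moreover,*
$$|\Phi'|=\frac{N\sqrt{G-1}}{|\omega|},\qquad \frac{G-1}{2G}\le(\arg\Phi)'\le1.\tag{7}$$

*Proof.* Let $\vartheta=\omega\,d/d\omega$ and $H=\operatorname{Im}(\Phi'\bar\Phi)$. The recurrence $(l+1)q_{l+1}=(N^2-l^2)q_l$ gives $\vartheta^2\Phi=i\omega\,\vartheta\Phi+N^2\Phi$. It follows that
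$$\vartheta|\vartheta\Phi|^2=N^2\vartheta G,\qquad \vartheta(\omega H)=\tfrac\omega2\vartheta G,\qquad \tfrac12\vartheta^2G=|\vartheta\Phi|^2+N^2G-\omega^2H.$$
Write $G=\sum c_j\omega^{-2j}$ and integrate the first two identities from infinity:
$$|\vartheta\Phi|^2=N^2(G-1),\qquad H=\sum_{j\ge1}\frac{j}{2j-1}c_j\omega^{-2j}.$$
Since $(\arg\Phi)'=H/G$, this proves (7). The third identity now gives $c_1=N^2$ and $c_{j+1}=\frac{2(2j+1)}{j+1}(N^2-j^2)c_j$ for $j\ge1$. ∎

Since $G\ge1$ and $q_N\ne0$, the matrix $A$ has no imaginary eigenvalue. All its eigenvalues therefore have negative real part. By the maximum principle, $|E|\le1$ on the closed right half-plane.

Put $\beta_0=1$ and $\beta_j=\frac12\binom{2j}j4^{-j}\sim(4\pi j)^{-1/2}$ for $j\geq 1$. Then
$$G(2Nx)=\sum_{j=0}^N\beta_jx^{-2j}\prod_{i=0}^{j-1}(1-i^2/N^2).\tag{8}$$
Uniformly for $x\ge x_0>1$, this tends to
$$G_\infty(x)=\tfrac12\big(1+(1-x^{-2})^{-1/2}\big).$$
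Taking the largest term of (8) gives, locally uniformly for $x>0$,
$$\frac1{2N}\log G(2Nx)\to\varphi(x):=\max_{0\le y\le1}\frac12\int_0^y\log\frac{1-v^2}{x^2}\,dv.\tag{9}$$
Here $\varphi(x)=0$ for $x\ge1$, and $\varphi(\operatorname{sech}\alpha)=\alpha-\tanh\alpha$. Differentiating in $\alpha$ shows that, for $b>0$,
$$\min_{x>0}\,[\varphi(x)+2bx]=\operatorname{arsinh}2b,\quad\text{attained at }x=(1+4b^2)^{-1/2}.\tag{10}$$

## Appendix B. Proof of the Stability Threshold

### B.1 Characteristic Equation

Let $R$ be the matrix of the map $(x_k,u_k)\mapsto(x_{k+1},\hat u_{k+1})$ in (2). Set $d=hD/2$, $w=hs/2$ and $z=(1+w)/(1-w)$. Then
$$z(z-\bar A)^{-1}\bar B=(1+w)(s-A)^{-1}B,\qquad C(s-A)^{-1}B=s(1-E)-D.$$
Taking a Schur complement gives
$$\begin{aligned}(1-d)\frac{\det(z-R)}{\det(z-\bar A)}&=(1-d)z-(1+d)-2(1+w)\big(w(1-E)-d\big)\\&=\frac{2w}{1-w}\big[w(w-d)+(1-w^2)E\big].\end{aligned}$$
Also, $\det(z-\bar A)$ is a nonzero constant times $(1-w)^{-N}\det(s-A)$. Put $\mu=4/h^2$ and
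$$\Psi(s)=s^2-s(s-D)F(s).$$
Up to a nonzero constant factor, we obtain
$$(1-w)^{N+1}\det(z-R)=s\,\det(s-J)\,\big(\mu-\Psi(s)\big).\tag{11}$$

The formulas for $\Psi$ below show that, if $\Psi(\infty)\neq\mu$, the right side has $N+1$ zeros. Two are at $0$, and the others are the $N-1$ solutions of $\Psi(s)=\mu$. The point $s=2/h$ is never a solution, because $d\ne1$.

Suppose all $N-1$ solutions have negative real part. Then $R$ has the eigenvalue $1$ twice and all other eigenvalues inside the unit disc. This gives conclusion 2 of Theorem 2.

Suppose instead that some solution has positive real part. Then $R$ has an eigenvalue outside the unit disc. If the generated values grow subexponentially, so does the state, because $\|\bar A\|\le1$. The corresponding left eigenvector must then annihilate $(x_k,u_k)$.

The function $E$ has degree $N$, so $(A,B)$ is controllable, and hence so is $(\bar A,\bar B)$. For $k\ge N$ the map from contexts to $(x_k,u_k)$ is therefore onto. This gives conclusion 1. It remains to locate the solutions of $\Psi=\mu$.

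### B.2 FouT

By (6),
$$\Psi(s)=D^2+(s-D)V(s),\qquad V(s)=\sum_{n=1}^M\frac{4\omega_n^2}{s^2+\omega_n^2}.$$
Since $V(0)=D-2$, we have $\Psi(0)=2D$. The value $\mu=D^2$ is excluded by $hD\ne2$.

- If $2D<\mu<D^2$, there is a solution in $(0,D)$, since $\Psi(D)=D^2$.
- If $\mu>D^2$, clearing denominators shows that the solutions sum to $\sum_n4\omega_n^2/(\mu-D^2)>0$. One of them has positive real part.
- If $\mu<2D$, the equation is $(D-s)V(s)=D^2-\mu$, whose right side exceeds $DV(0)$. No real $s\ge0$ solves it. If $\operatorname{Re}s\ge0$ and $\operatorname{Im}s>0$, then $\operatorname{Im}V(s)\le0<\operatorname{Im}\frac{D^2-\mu}{D-s}$. By conjugation, all solutions have negative real part.

The threshold is $\mu=2D=4N$, that is, $h_N^*=N^{-1/2}$.

### B.3 LegT

Here, with $q_{N+1}=0$,
$$\Psi(s)=\sum_{l=1}^Nb_ls^{1-l},\qquad b_l=N^2q_l-q_{l+1}=\frac{l(N^2+l)}{l+1}\,q_l>0.\tag{12}$$

**The zeros of $\Psi$ have negative real part.** For $0\le\eta\le1$, let
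$$\Pi_\eta(s)=\eta s^{N+1}-(s-N^2)\det(s-A),$$
so that $\Pi_1=s^{N-1}\Psi$. On the imaginary axis, the second term has strictly larger modulus than the first, because $G\ge1$. Thus no $\Pi_\eta$ has an imaginary zero.

For $\eta<1$ the degree is constant, so $\Pi_\eta$, like $\Pi_0$, has exactly one zero in the right half-plane. Since $\Pi_\eta=\Pi_1-(1-\eta)s^{N+1}$ and $\Pi_1$ has positive coefficients, that zero is real and tends to $+\infty$ as $\eta\uparrow1$. A zero of $\Pi_1$ in the right half-plane would produce a second one, by Hurwitz's theorem. So there is none.

**There is a single threshold.** The polynomial $\psi(v)=\Psi(1/v)$ also has all its zeros in the open left half-plane. Hence $\operatorname{Re}(\psi'/\psi)>0$ on the imaginary axis. An imaginary solution of $\psi(v)=\mu>0$ is therefore simple, and it moves to the right as $\mu$ grows:
$$\operatorname{Re}\frac{dv}{d\mu}=\frac1\mu\operatorname{Re}\frac{\psi}{\psi'}>0.$$
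Let $\mu_N$ be the least positive value of $\psi$ on the imaginary axis. It exists because $\psi(0)=b_1>0$, $\psi$ has no imaginary zero, and $|\psi|\to\infty$.

For $\mu<\mu_N$, all solutions lie in the left half-plane. For $\mu>\mu_N$, at least one has crossed to the right, and none can return. Thus $h_N^*=2/\sqrt{\mu_N}$. We now show that $\mu_N\sim2\sqrt2\,N^3$.

**Lower bound.** For $\omega>0$,
$$|\Psi(i\omega)|\ge\omega\sqrt{N^4+\omega^2}\,\sqrt{G(\omega)}-\omega^2.$$
The function $\omega\sqrt{N^4+\omega^2}-\omega^2$ is increasing. Hence $|\Psi(i\omega)|\ge(4-o(1))N^3$ for $4N\le\omega\le\infty$. For $\omega=2Nx$ with $x\le2$, we get
$$|\Psi(i\omega)|\ge2N^3x\sqrt{G(2Nx)}-16N^2.$$
For $x>1$ and $y=\sqrt{1-x^{-2}}$,
$$x^2G_\infty(x)=\frac1{2y(1-y)}\ge2,$$
with equality at $x=2/\sqrt3$. To cover smaller $x$, fix $x_0>1$ with $x_0^2(G_\infty(x_0)-1)>2$. By (8), $x^2(G(2Nx)-1)$ is nonincreasing, so for large $N$ it exceeds $2$ on $(0,x_0]$. Therefore $\mu_N\ge(2\sqrt2-o(1))N^3$.

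**Upper bound.** Let $\omega_0=4N/\sqrt3$. On $[\omega_0,\omega_0+50]$ we have $G\to3/2$ and
$$\Psi(i\omega)=iN^2\omega\,\Phi(\omega)\,(1+O(1/N)).$$
By (7), the argument of $\Psi$ advances by at least $50/6-o(1)>2\pi$ on this interval. So $\Psi$ takes a positive value there, and that value is $(2\sqrt2+o(1))N^3$. This proves Theorem 2. ∎

## Appendix C. The Slowest Mode of LegT

Let $\lambda_j$ be the eigenvalues of the LegT matrix, with multiplicity, and put $\gamma_j=-\operatorname{Re}\lambda_j>0$. The Airy behavior in the next lemma is the type studied in [10, 11].

**Lemma 8.** *All $|\lambda_j|\le2N$. For large $N$ there is a simple conjugate pair $\lambda,\bar\lambda$ with*
$$\gamma:=-\operatorname{Re}\lambda\sim c_*N^{1/3},\qquad\operatorname{Im}\lambda=2N+O(N^{1/3}),\qquad G(\operatorname{Im}\lambda)=O(N^{1/3}).$$
*Every other eigenvalue has $\gamma_j\ge\frac32\gamma$.*

*Proof.* Extend $G$ by $G(\omega)=F(i\omega)F(-i\omega)$. Its zeros in the upper half-plane are the points $-i\lambda_j$. Since $0<c_{j+1}\le4N^2c_j$, the Eneström–Kakeya theorem gives $|\lambda_j|\le2N$.

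*Localization.* Consider a zero $\omega=\rho e^{i\phi}$ with $0<\phi\le\pi/2$ and $\rho\sin\phi=O(N^{1/3})$. We claim that $n:=\sqrt{N^2-\rho^2/4}$ is $O(N^{2/3})$. We may assume $n\ge2N^{2/3}$.

Write $c_j\rho^{-2j}=\beta_jw_j$ and $W=\sum_jw_j$. Then $w_{N+1}=0$ and
$$(n^2-j^2)w_j=\tfrac14\rho^2(w_{j+1}-w_j).$$
In particular, $w_j$ increases for $j<n$. Multiplying by $n-j$ and summing gives
$$n\sum_j(j-n)^2w_j\le\sum_j(n^2-j^2)(n-j)w_j\le\tfrac14\rho^2W.\tag{13}$$
By Chebyshev's inequality, the indices $j>2n$ carry weight at most $W/8$. Hence $\sum\beta_jw_j\ge W/(K\sqrt n)$. We also have
$$\sum_j\beta_j(j-n)^2w_j\le\frac K{\sqrt n}\sum_j(j-n)^2w_j.$$
For the terms $j\ge n/2$ this is immediate. The other terms on the left total at most $Kn^{5/2}w_{\lceil n/2\rceil}$, which is bounded by the terms $n/2\le j\le3n/4$ on the right.

Finally,
$$0=\operatorname{Re}\big(e^{2in\phi}G(\omega)\big)\ge\sum_j\beta_jw_j\big(1-2\phi^2(j-n)^2\big).$$
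Together with (13), these bounds give $n\le K\rho^2\phi^2=O(N^{2/3})$, as claimed. Thus every such zero has the form $\omega=2N\exp(-\xi N^{-2/3}/2)$ with $\xi$ bounded.

*Local limit.* The product in (8) is at most $\exp(-(j-1)^3/3N^2)$. Dominated convergence with $j=vN^{2/3}$ gives, locally uniformly in $\xi\in\mathbb C$,
$$N^{-1/3}G\big(2Ne^{-\xi N^{-2/3}/2}\big)\to\frac1{2\sqrt\pi}\int_0^\infty v^{-1/2}e^{\xi v-v^3/3}\,dv.$$
By [12, §9.11],
$$\mathrm{Ai}^2(x)+\mathrm{Bi}^2(x)=\pi^{-3/2}\int_0^\infty t^{-1/2}e^{xt-t^3/12}\,dt.$$
The left side equals $4\,\mathrm{Ai}(xe^{2\pi i/3})\,\mathrm{Ai}(xe^{-2\pi i/3})$. So the zeros of our limit are simple and equal $\xi=4^{1/3}\alpha_ke^{\pm i\pi/3}$, where $-\alpha_k$ are the zeros of $\mathrm{Ai}$.

The lemma now follows from Hurwitz's theorem, the expansion $\omega=2N-\xi N^{1/3}+o(N^{1/3})$, and $\alpha_2/\alpha_1=1.74\ldots>3/2$. ∎

Because $A$ is not normal, we also need to bound the amplitudes of its modes.

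**Lemma 9.** *If $\sigma=-\operatorname{Re}s>0$ and $s$ has distance at least $\sigma/10$ from the spectrum, then $|E(s)|\le e^{K\sigma}$. For large $N$, the residue $\varrho$ of $E$ at $\lambda$ satisfies $1\le|\varrho|\le e^{K\gamma}$.*

*Proof.* We have $E(s)=\prod_js/(s-\lambda_j)$. By (7), for real $\omega$,
$$\sum_j\frac{\gamma_j}{|i\omega-\lambda_j|^2}=(\arg\Phi)'\le1.$$
For $s=-\sigma+i\omega$, the distance assumption gives $|i\omega-\lambda_j|\le11|s-\lambda_j|$. Therefore
$$|E(s)|^2=|E(\sigma+i\omega)|^2\prod_j\Big(1+\frac{4\sigma\gamma_j}{|s-\lambda_j|^2}\Big)\le e^{484\sigma}.$$
Integrating over $|s-\lambda|=\gamma/4$ bounds $|\varrho|$ from above.

For the lower bound, take $\omega=\operatorname{Im}\lambda$. Then $|\lambda-\lambda_j|\le|i\omega-\lambda_j|$ and $|\lambda|\ge\omega$. Hence $|\varrho|\ge\gamma/\sqrt{G(\omega)}\ge1$ by Lemma 8. ∎

## Appendix D. Proof of the Forecast Error

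We work under the assumptions of Theorem 4 and write $\|\cdot\|$ for the supremum norm on $\mathbb R$.

### D.1 Error Formula

Put $z(s)=(1+hs/2)/(1-hs/2)$, and define $\epsilon_j$ and $f_j$ by
$$E(s)=\sum_{j\ge0}\epsilon_jz^{-j},\qquad F(s)=\sum_{j\ge0}f_jz^{-j}.$$
Since $\frac12(1+z)(z-\bar A)^{-1}\bar B=(s-A)^{-1}B$ and $x_0=0$, we have
$$e_k=\sum_{j=0}^k\epsilon_ju_{k-j},\qquad u_k=\sum_{j=0}^kf_je_{k-j}.$$
By Proposition 3, a rollout from step $k$ replaces $e_{k+1},e_{k+2},\dots$ by $e_k$. Put $r_j=f_0+\dots+f_j$, $r=r_{m-1}$ and $\nu_i=f_{m-i}/r$. Then
$$u_{k+m}-\hat u_{k+m|k}=r\Big(\sum_{i=1}^m\nu_ie_{k+i}-e_k\Big).\tag{14}$$

**Lemma 10.** *The $\nu_i$ are positive and sum to one, and $r=e^{Ng(\tau)+o(N)}$. Let $\nu(z)=\sum_i\nu_iz^i$. If $|z|\le1$ and $\arg z=h\omega$, with $\omega/N$ in a fixed compact subset of $(0,\infty)$, then $|1-\nu(z)|\ge e^{-o(N)}$ uniformly.*

*Proof.* We have
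$$\sum_jf_j\zeta^j=\sum_lq_l\Big(\frac h2\Big)^l\Big(\frac{1+\zeta}{1-\zeta}\Big)^l.$$
Hence $f_j>0$, and $f_j$ is nondecreasing for $j\ge1$. For $j\ge N\ge l$, the coefficient of $\zeta^j$ in $(1+\zeta)^l(1-\zeta)^{-l-1}$ is $\sum_i\binom li\binom{j-i+l}l$. It lies between $2^l(j-N)^l/l!$ and $2^l(j+N)^l/l!$. Thus
$$L((j-N)h)\le r_j\le L((j+N)h).$$
The classical limit $\frac1N\log P_N(x)\to\operatorname{arcosh}x$ for $x>1$ now gives $r_j=e^{Ng(\tau)+o(N)}$ whenever $jh\to\tau$. Also $r_0=F(2/h)\le e^{N^2h/2}=e^{o(N)}$.

For large $N$, at least $1/(h\omega)$ indices $i$ satisfy $\pi/2\le ih\omega\le3\pi/2$. For each of them, $\operatorname{Re}z^i\le0$ and
$$f_{m-i}\ge\frac{r_{m-i}-r_0}{m}\ge\frac{r\,e^{-o(N)}}{m}.$$
All terms of $\operatorname{Re}(1-\nu(z))=\sum_i\nu_i(1-\operatorname{Re}z^i)$ are nonnegative. The sum is therefore at least $e^{-o(N)}/(mh\omega)=e^{-o(N)}$. ∎

Split $e_k=e^\infty(kh)-d_k$, where
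$$e^\infty(t)=\sum_{j\ge0}\epsilon_ju(t-jh),\qquad d_k=\sum_{n\ge1}\epsilon_{k+n}u(-nh).$$
The error (14) is then $r\,(S(kh)-Z_k)$, with stationary and transient parts
$$S(t)=\sum_j\nu_je^\infty(t+jh)-e^\infty(t),\qquad Z_k=\sum_j\nu_jd_{k+j}-d_k.$$

### D.2 The Transient

**Lemma 11.** *$\frac1N\log\sup_{kh\ge T_N}|Z_k|\to-c_*\kappa$.*

*Proof.* For $j\ge1$, $\epsilon_j$ is the sum of the residues of $E(s)z(s)^{j-1}z'(s)$ at the eigenvalues of $A$. Uniformly on $|s|\le4N$, we have $z'(s)\sim h$ and $\log|z(s)|=(1+o(1))h\operatorname{Re}s$.

The boundary of $\{|s|\le4N,\ \operatorname{Re}s\le-\frac54\gamma\}$ encloses all eigenvalues except $\lambda$ and $\bar\lambda$, and Lemma 9 applies on it. Put $z_*=z(\lambda)$. For a sufficiently large constant $T_0$ and all $jh\ge T_0$, we obtain
$$\epsilon_j=2\operatorname{Re}\big(\varrho\,z'(\lambda)\,z_*^{\,j-1}\big)+O\big(Nh\,e^{-\frac65\gamma jh}\big).\tag{15}$$
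For smaller $j\ge1$, the formula $\epsilon_j=-\frac12p^\top(\bar A^j+\bar A^{j-1})\bar B$ gives $|\epsilon_j|\le hN^2$. Also $|\epsilon_0|\le1$. Hence, uniformly in $T\ge0$,
$$\sum_{jh\ge T}|\epsilon_j|\le\exp\big(o(N)-(1-o(1))\gamma T\big).\tag{16}$$
This proves the upper bound. With $T=0$ and (14), it also gives the noise bound stated in §5.

For the lower bound it suffices to treat $0<\kappa<\infty$, since $\kappa=0$ then follows by monotonicity in $T$. By (15),
$$Z_k=2\operatorname{Re}(\Lambda z_*^k)+O\big(Ne^{-\frac65\gamma kh}\big),\qquad\Lambda=\varrho\,z'(\lambda)\,(\nu(z_*)-1)\,U,$$
where $U=\sum_{n\ge0}z_*^nv_n$ and $v_n=u(-(n+1)h)$.

We show that $U$ cannot be small. Let $\ell\ge0$ be the order of vanishing of $u$ at $0$, which is finite because $u\not\equiv0$ is analytic. Repeated summation by parts, with $\Delta$ the forward difference, gives
$$U=\sum_{i=0}^{\ell+1}\frac{z_*^i\,\Delta^iv_0}{(1-z_*)^{i+1}}+\Big(\frac{z_*}{1-z_*}\Big)^{\ell+2}\sum_{n\ge0}z_*^n\Delta^{\ell+2}v_n .$$
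Here $|1-z_*|\sim2Nh$, $1-|z_*|\sim\gamma h$ and $|\Delta^iv_n|\le h^i\|u^{(i)}\|$. The term $i=\ell$ has modulus asymptotic to
$$\frac{|u^{(\ell)}(0)|}{h\,(2N)^{\ell+1}}.$$
For $i<\ell$ we have $\Delta^iv_0=O(h^\ell)$, so those terms are smaller by a factor $O(Nh)$. The term $i=\ell+1$ is smaller by $O(1/N)$, and the remainder by $O(1/(N\gamma))$. Lemmas 9 and 10 therefore give $|\Lambda|\ge e^{-o(N)}$.

Since $\arg z_*\sim2Nh\to0$, some $k$ with $T_N\le kh\le T_N+O(1/N)$ satisfies $2\operatorname{Re}(\Lambda z_*^k)\ge|\Lambda z_*^k|$. For this $k$, the remainder is negligible and $|Z_k|\ge e^{-c_*\kappa N-o(N)}$. ∎

### D.3 The Stationary Part

**Lemma 12.** *$\limsup_N\frac1N\log\|S\|=-\operatorname{arsinh}2a$. If $u$ is recurrent, the same holds with $\limsup_{k\to\infty}|S(kh)|$ in place of $\|S\|$.*

*Proof.* Fix a real even $\chi\in C_c^\infty(-1,1)$ with $\sum_{n\in\mathbb Z}\chi(\omega-n)=1$. Let $u^{[n]}$ be the result of applying the Fourier multiplier $\chi(\omega-n)$ to $u$.

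Shifting the contour in the convolution gives $\|u^{[n]}\|\le K_be^{-b|n|}$ for each $0<b<a$. Conversely, $u^{[n]}$ is entire and satisfies $|u^{[n]}(t+iy)|\le e^{(|n|+1)|y|}\|u^{[n]}\|$. Faster decay would extend $u=\sum_nu^{[n]}$ boundedly to a wider strip. Since $u$ is real, it follows that
$$\limsup_{n\to+\infty}\tfrac1n\log\|u^{[n]}\|=-a.\tag{17}$$

We use one standard multiplier estimate. On bounded functions with spectrum in $[n-1,n+1]$, a smooth multiplier $\psi$ has norm at most
$$K\max_{[n-2,n+2]}\big(|\psi|+|\psi'|\big).\tag{18}$$
To see this, cut $\psi$ off smoothly and bound the $L^1$ norm of its kernel by Cauchy–Schwarz and Plancherel.

*Upper bound.* The multiplier taking $u$ to $e^\infty$ is $Y(\omega)=E(i\Omega)$, where $\Omega=\frac2h\tan\frac{h\omega}2$. By (7),
$$|Y|=G(\Omega)^{-1/2},\qquad |Y'|=\Big(1+\frac{h^2\Omega^2}4\Big)\frac{N\sqrt{G(\Omega)-1}}{|\Omega|\,G(\Omega)}.$$
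We bound the derivative in three ranges.

- For $|\Omega|\ge4N$, (8) gives $G-1\le KN^2/\Omega^2$, so $|Y'|\le K$.
- For $1\le|\Omega|\le4N$, we have $|Y'|\le KN|Y|$.
- For $|\Omega|\le1$, we have $\Omega^2G(\Omega)\ge G(1)-1\ge G(1)/2$, so $|Y'|\le KN\,G(1)^{-1/2}$.

Thus $|Y|+|Y'|\le KN$ everywhere. Since $G$ decreases on $(0,\infty)$ and $Nh\to0$, (9) also gives, for each fixed $x\in(0,1]$,
$$|Y|+|Y'|\le e^{-N\varphi(x)+o(N)}\qquad\text{for }|\omega|\le2Nx+2.$$
Apply (18) to each $u^{[n]}$ and sum. Group the values of $|n|/2N$ into finitely many short intervals covering $[0,1]$, together with the tail. Letting the intervals shrink and using $\|S\|\le2\|e^\infty\|$ gives
$$\limsup_N\tfrac1N\log\|S\|\le-\min_x\,[\varphi(x)+2bx].$$
Now use (10) and let $b\uparrow a$. This also settles the case $a=\infty$.

*Lower bound.* Let $a<\infty$ and $x_*=(1+4a^2)^{-1/2}$. Take $n\to\infty$ along a sequence attaining (17), and put $N=\lfloor n/(2x_*)\rfloor$. The multiplier taking $u$ to $S$ is
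$$\Theta(\omega)=Y(\omega)\big(\nu(e^{ih\omega})-1\big).$$
On $[n-2,n+2]$, (9) and Lemma 10 give $|\Theta|=e^{-N\varphi(x_*)+o(N)}$. On the same interval, $|\Theta'|\le2|Y'|+mh|Y|\le KN|Y|$. Applying (18) to $1/\Theta$ and $S^{[n]}$, and using $\|S^{[n]}\|\le K\|S\|$, we get
$$e^{-an+o(n)}=\|u^{[n]}\|\le e^{N\varphi(x_*)+o(N)}\|S\|.$$
By (10), $\|S\|\ge e^{-N\operatorname{arsinh}2a-o(N)}$ along this sequence.

*Passing to the grid.* Stay on the same sequence, and write $S=S_1+S_2$ with $S_1=\sum_{|j|\le K_1N}S^{[j]}$. For a large enough constant $K_1$,
$$\|S_2\|\le KNe^{-bK_1N}=o(\|S\|).$$
Bernstein's inequality gives $\|S_1'\|\le(K_1N+1)\|S_1\|$. Since $Nh\to0$, the function $S$ varies by $o(\|S\|)$ over any interval of length $h$.

For fixed $N$, $S$ is an absolutely convergent sum of translates of $u$. If $u$ is recurrent, then $S(t+t_j)\to S(t)$ for every $t$, so $\limsup_{t\to\infty}|S(t)|=\|S\|$. Hence $\limsup_k|S(kh)|\ge(1-o(1))\|S\|$. ∎

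### D.4 Proof of Theorem 4

Let $Z^*=\sup_{kh\ge T_N}|Z_k|$. For fixed $N$ we have $Z_k\to0$, so (14) gives
$$\max\Big\{Z^*-\|S\|,\ \limsup_{k\to\infty}|S(kh)|\Big\}\ \le\ \frac{\mathrm{Err}_N(T_N,\tau)}{r}\ \le\ Z^*+\|S\|.$$
The upper bound of the theorem follows from Lemmas 10, 11 and 12. If $c_*\kappa<\operatorname{arsinh}2a$, then $\|S\|=o(Z^*)$, and Lemma 11 gives the stated limit. Otherwise, for recurrent $u$, the second entry of the maximum and Lemma 12 give equality. ∎
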